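\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{thmA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\rm var}}
\newcommand{\proofof}[1]{\par\bigskip{\it Proof of #1:}\quad}
\newcommand{\step}[1]{\par\smallskip{\it #1}\ }

\title{Estimation of tail parameters from group sums on convex cones: the role of type and cotype}
\author{Claude}
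\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $N$ independent regularly varying elements of a convex cone are divided into $N^r$ groups, and only the sum of each group is observed. Under a second-order condition we find the optimal exponent of the rate of estimation for Lipschitz functionals of the spectral measure. This is done in every separable Banach space of dimension at least two, and for Minkowski sums, maxima and unions. The exponent depends on the space only through its type. The group sizes are Poisson, or fixed if the second-order parameter is restricted. The tail index behaves differently. For Poisson sizes and exactly Pareto tails, in a Banach lattice of type index less than $2$, the barrier set by the type can be passed if and only if the lattice has finite cotype. Under the same sampling and tail assumptions we find the optimal exponent in $L^1$, where the critical tail index is $4/3$.
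\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
On n'observe que les sommes par paquets d'un \'echantillon \`a queue r\'eguli\`ere. Sous une condition du second ordre et pour des paquets poissonniens, l'exposant optimal pour les fonctionnelles lipschitziennes de la mesure spectrale est d\'etermin\'e par le type de l'espace. Pour des queues exactement par\'etiennes dans $L^1$, l'indice caract\'eristique peut \^etre estim\'e au-del\`a de cette barri\`ere, et sa valeur critique est $4/3$.
\end{abstract}

\section{Introduction}

Let $\K$ be a normed convex cone with unit sphere $S$. We consider random elements $\xi$ of $\K$ with the tail behaviour
\begin{equation}\label{rv}
\PP\left\{\frac{\xi}{\|\xi\|}\in B,\ \|\xi\|>x\right\}=c\,\sigma(B)x^{-\alpha}+O(x^{-\alpha(1+\zeta)}),\qquad x\to\infty .
\end{equation}
Here $\alpha>0$ is the {\em tail index}, the probability $\sigma$ on $S$ is the {\em spectral measure}, and $\zeta>0$ is the second-order parameter.

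Davydov and Liu \cite{DL}, following \cite{DPR} and \cite{Pa}, estimate $\alpha$ and $\sigma$ by cutting a sample of size $N$ into $n=[N^r]$ groups of size $m=[N/n]$. From each group they keep the ratio of the two largest norms and the direction of the largest element. Their result can be summarised as follows.

\begin{thmA}[\cite{DL}]
Suppose that (\ref{rv}) holds for the $\sigma$-continuity sets $B$, with $c=1$ and a remainder $(C+o(1))x^{-\alpha(1+\zeta)}$. If $r<2\zeta/(1+2\zeta)$, the estimator of $\alpha$ is asymptotically normal at the rate $n^{-1/2}$. The same holds for $\sigma(B)\in(0,1)$ with $\min(\zeta,1)$ in place of $\zeta$.
\end{thmA}

The limiting rate $N^{-\zeta/(1+2\zeta)}$ is optimal for $\alpha$ on the line \cite{HW}; minimax bounds for $\sigma$ in linear factor models are given in \cite{Zh}.

This method needs the individual elements, and it never uses the addition of the cone. Yet the addition is the reason for studying stable laws and their tails on cones \cite{DMZ}. Often only the {\em sum} of a group is recorded: a total claim, a superposition of signals or of random measures, a pointwise maximum, a union or a Minkowski sum of grains. We ask how well $\alpha$ and $\sigma$ can be estimated from the $n$ group sums.

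The answer depends on the geometry of $\K$. Put
\begin{equation}\label{kappa}
\kappa_p=1-(1-r)\max(1,\alpha/p),\qquad \kappa_p^+=\max(\kappa_p,0).
\end{equation}
The expected number of elements of norm above $\max(m^{1/\alpha},m^{1/p})$ is of order $N^{\kappa_p}$. Let the group sizes be Poisson, or let them be fixed with $\zeta\le1$ and $\alpha\zeta<1$. We prove that in a separable Banach space of dimension at least two, whose Rademacher types have supremum $p$, the minimax rate for Lipschitz functionals of $\sigma$ is
\begin{equation}\label{main}
N^{-\rho+o(1)},\qquad \rho=\min\left(\frac{\zeta}{1+2\zeta},\ \frac{\kappa_p^+}{\max(2,\alpha)}\right).
\end{equation}
The formula holds with $p=2$ for Minkowski sums of convex sets in $\R^d$, and with $p=\infty$ for maxima and unions.

For $\alpha$ we obtain the upper bound (\ref{main}) with $2$ in place of $\max(2,\alpha)$. It is optimal in Hilbert spaces and in $C[0,1]$, but not in general. For Poisson sizes and $\zeta=\infty$, the correct value of $p$ in $L^1$ is $4/3$ for the tail index, although it is $1$ for the spectral measure. Consequently $\alpha$ can be estimated at almost the rate $n^{-1/2}$ in situations where even the largest of the $N$ elements is negligible in norm compared with a single group sum. Among Banach lattices with $p<2$, a gain over the type occurs exactly for those of finite cotype.

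The closest earlier work is of three kinds. Decompounding on the line was introduced in \cite{BG}, and the loss of information for long groups was studied in \cite{Du}. For maxima, inference from groups is the block maxima method, reviewed in \cite{BZ}. Large deviations of heavy-tailed sums in cones are studied in \cite{KM}, where the type of an ambient space appears as an assumption. We know of no earlier minimax theory for sums in cones or in infinite dimension.

Several tools are borrowed. We use the logarithmic series of \cite{BG}, the cross-convolution of blind identification \cite{Xu}, moment matching \cite{LNS}, Lepski's selection rule \cite{Le}, the concentration of the norm of a sum \cite{Yu}, and complex convexity \cite{DGT}.

Section \ref{s2} fixes the model. The estimators are constructed in Section \ref{s3} and their optimality is discussed in Section \ref{s4}. Section \ref{s5} treats the tail index beyond the type. The longer proofs are collected in Section \ref{s6}.

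\section{Preliminaries}\label{s2}

By a {\em cone} we mean a convex cone in the sense of \cite{DMZ}: a Polish abelian semigroup on which the positive scalars act continuously by automorphisms. We assume that the neutral element $\mathbf 0$ is the origin, and that the metric $d$ and the norm $\|x\|=d(x,\mathbf 0)$ satisfy
\begin{equation}\label{metric}
d(x+z,y+z)\le d(x,y),\quad d(ax,ay)=a\,d(x,y),\quad d(ax,bx)\le|a-b|\,\|x\|.
\end{equation}
In particular $\big|\|x+h\|-\|x\|\big|\le d(x+h,x)\le\|h\|$.

\begin{definition}
The cone $\K$ has {\em type} $p$ if one of the following holds, with a constant $C$, for all finite families $x_i\in\K$.
\begin{itemize}
\item[(T1)] $1\le p\le\infty$ and $\|\sum x_i\|\le C(\sum\|x_i\|^p)^{1/p}$, with a maximum if $p=\infty$.
\item[(T2)] $1\le p\le2$, $\K$ is a closed convex cone in a separable Banach space, and $\E\|\sum\epsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for independent symmetric signs $\epsilon_i$.
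\end{itemize}
\end{definition}

Every cone has type $1$.

\begin{definition}
The cone is {\em $p$-rich} if there are a constant $C_0$ and additive homogeneous maps $\iota:\R_+^{D+1}\to\K$ with
\[\|a-b\|_p\le d(\iota a,\iota b)\le C_0\|a-b\|_p .\]
For $1\le p<2$ this is required for every $D$. For $p=2$ and $p=\infty$ it is required only for $D=1$, and for $p=\infty$ the addition in $\R_+^2$ is the coordinatewise maximum. The cone has {\em index} $p$ if it is $p$-rich and has types equal or arbitrarily close to $p$.
\end{definition}

The Maurey--Pisier theorem \cite{MP} states that an infinite-dimensional Banach space contains $2$-isomorphic copies of all the spaces $\ell^p_D$ and $\ell^q_D$, where $p$ is the supremum of its types and $q\le\infty$ the infimum of its cotypes. So every separable Banach space of dimension at least two has an index. It is $\min(p,2)$ for $L^p[0,1]$, $p<\infty$, and $1$ for $C[0,1]$.

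The positive cone of $L^1[0,1]$ has index $1$. The convex compact subsets of $\R^d$, with Minkowski addition and the Hausdorff metric, have index $2$. Indeed the support function of $x$ is $\|x\|$-Lipschitz, so (T2) follows from Dudley's entropy bound \cite{LT}. The index is $\infty$ for $\R_+^d$, $d\ge2$, and $C_+[0,1]$ with the maximum, and for the compact subsets of $\R^d$ containing $0$ with the union.

\begin{definition}
Fix $0<\alpha_-<\alpha_+$, $0<\zeta\le\infty$ and $A\ge1$. The class $\cP$ consists of the laws $\mu$ on $\K$ for which there are $\alpha\in[\alpha_-,\alpha_+]$, $c_\mu\in[1/A,A]$ and a probability $\sigma$ on $S$ such that, for all Borel $B\subset S$ and all $u\ge1$,
\begin{equation}\label{class}
\big|\mu\{x/\|x\|\in B,\ \|x\|>u\}-c_\mu\sigma(B)u^{-\alpha}\big|\le Au^{-\alpha(1+\zeta)} .
\end{equation}
\end{definition}

For $\zeta=\infty$ the right side is $0$, and $\zeta/(1+2\zeta)$ means $1/2$. The law is arbitrary inside the unit ball.

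Fix $r\in(0,1)$ and let $n=[N^r]$, $m=[N/n]$. We observe
\[Z_i=\xi_{i,1}+\dots+\xi_{i,M_i},\qquad i=1,\dots,n,\]
where the $\xi_{i,j}$ are independent with law $\mu\in\cP$. There are two sampling schemes.
\begin{itemize}
\item[(P)] The $M_i$ are Poisson with mean $m$, independent of each other and of the $\xi_{i,j}$.
\item[(F)] $M_i=m$. {\em In this scheme we always assume $\zeta\le1$ and $\alpha_+\zeta<1$.}
\end{itemize}

Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:S\to[-1,1]$, and write $\sigma(f)=\int f\,d\sigma$. All $O_P$ statements are uniform in $\mu\in\cP$ and $f\in\mathcal F$, the suprema being taken outside the probability. Convolution of measures is written as a product, and $\tv{\cdot}$ is the total variation norm.

\section{The rate of convergence of estimators}\label{s3}

A large group sum may contain several large elements, and it always contains a noise of unknown law. In a cone this noise cannot be subtracted. The following identity isolates one large element, at the price of a noise that we can reproduce from the data. Put
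\[c_j=\frac{(-1)^{j-1}}{j}\binom Kj,\qquad j=1,\dots,K.\]

\begin{proposition}\label{pad}
Let $G,H$ be probabilities and $\lambda$ a measure of mass $|\lambda|$, with $\tv{H-G}\le t$ and $|\lambda|\le t\le1$. If $Q=H\exp(\lambda-|\lambda|\delta_{\mathbf 0})$, then
\[\sum_{j=1}^Kc_jQ^jG^{K-j}=G^K\lambda-|\lambda|G^K+\sum_{j=1}^Kc_jH^jG^{K-j}+\Theta,\qquad\tv\Theta\le C_Kt^{K+1}.\]
\end{proposition}

\begin{proof}
Newton's interpolation formula gives $\sum c_jP(j)=P'(0)$ for each polynomial $P$ of degree at most $K$ with $P(0)=0$. For $1\le j\le K$,
\[Q^jG^{K-j}=\sum_{l=0}^K\sum_{k\ge0}\binom jl\frac{j^k}{k!}\,(H-G)^lG^{K-l}(\lambda-|\lambda|\delta_{\mathbf 0})^k .\]
The terms with $k=0$ add up to $H^jG^{K-j}$. Those with $k+l>K$ have total norm at most $C_Kt^{K+1}$. In the remaining terms the polynomial $\binom jlj^k$ has a double zero at $j=0$, unless $l=0$ and $k=1$.
\end{proof}

Let $\K$ have type $p$. Fix a small $\delta>0$ and an integer $K\ge6/(\delta\min(1,\alpha_-))$. Under (T1) put $X_i=Z_i$. Under (T2) put $X_i=Z_i-Z_1$, work in the ambient space, and extend $f\in\mathcal F$ to its unit sphere with the same bounds. The first half of the sample determines the levels
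\begin{gather*}
U=\max_{2\le i\le n/2}\|X_i\|,\qquad \ell=N^{2\delta}\max(U^{1-r},m^{1/p}),\\
u_j=N^{j\delta}\max(N^{2\delta}\ell,\ U^{1/(1+2\zeta)}),\qquad j_0=\max\{j:u_j\le U\}.
\end{gather*}
Let $\tilde X_i=X_i$ if $\|X_i\|\le\ell$, and $\tilde X_i=\mathbf 0$ otherwise. Divide the second half into packets of $K(j_0+2)$ observations. The first $K$ members of a packet, renumbered $X_1,\dots,X_K$, give
\[\Phi_u(g)=\sum_{j=1}^Kc_j\,g\big(u^{-1}(X_1+\dots+X_j+\tilde X_{j+1}+\dots+\tilde X_K)\big).\]
The other members give $W_0,\dots,W_{j_0}$, each a sum of $K$ new elements $\tilde X_i$. Define
\[g_{f,0}(x)=\min(1,(\|x\|-2)^+)f(x/\|x\|),\qquad g_{f,j+1}(x)=g_{f,j}(x)-g_{f,j}(x+W_j/u_j).\]
With a bar denoting the average over the packets, put
\begin{gather*}
A_1=\overline{\Phi_{u_0}\big(g_{1,0}(\cdot+W_0/(2u_0))\big)},\qquad A_2=\overline{\Phi_{2u_0}\big(g_{1,0}(\cdot+W_0/u_0)\big)},\\
\hat\alpha_N=\log_2\frac{A_1}{A_2},\qquad \Sigma(f)=\sum_{j=0}^{j_0}\Big(\frac{u_j}{u_0}\Big)^{\hat\alpha_N}\overline{\Phi_{u_j}(g_{f,j})},\qquad\hat\sigma_N(f)=\frac{\Sigma(f)}{\Sigma(1)} .
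\end{gather*}
The estimators are truncated to $[\alpha_-,\alpha_+]$ and $[-1,1]$, and take arbitrary values in these intervals when undefined. The averages $A_1$ and $A_2$ carry the same total noise, which cancels in their ratio. In $\Sigma(f)$ each level corrects the noise left by the preceding ones.

\begin{theorem}\label{upper}
Let $\K$ have type $p$, and consider scheme (P) or (F). For each $\eps>0$ and all small enough $\delta$,
\begin{align*}
\hat\alpha_N-\alpha&=O_P\big(N^{-\zeta/(1+2\zeta)}+N^{-\kappa_p/2+\eps}\big),\\
\hat\sigma_N(f)-\sigma(f)&=O_P\big(N^{-\zeta/(1+2\zeta)}+N^{-\kappa_p/\max(2,\alpha)+\eps}\big).
\end{align*}
\end{theorem}

\begin{remark}
If $\alpha\le\min(p,2)$ and $r>2\zeta/(1+2\zeta)$, both rates are exactly $N^{-\zeta/(1+2\zeta)}$ for small $\eps$. So, with slightly more groups than in Theorem A, the sums alone give the rate of the complete sample. For $\alpha\le1$ this holds in every cone satisfying (\ref{metric}).
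\end{remark}

\section{The optimality of estimators}\label{s4}

Fix $\alpha\in(\alpha_-,\alpha_+)$. In all statements on optimality $A$ is large enough, depending on $\K$ and $\alpha_+$.

We call $\rho_N$ a {\em lower bound} for the tail index if there are $\mu_0,\mu_1\in\cP$, depending on $N$, with the following properties. Their tail indices tend to $\alpha$ and differ by at least $\rho_N$ for large $N$, and the variation distance between the two laws of $(Z_1,\dots,Z_n)$ tends to $0$. For the spectral measure we require instead that both indices equal $\alpha$ and that $|\sigma_0(f)-\sigma_1(f)|\ge\rho_N$ for some $f=f_N\in\mathcal F$. Under one of the two laws, any estimator then errs by at least $\rho_N/2$ with probability at least $1/2-o(1)$.

\begin{theorem}\label{lower}
Let $\K$ be $p$-rich, consider scheme (P) or (F), and let $\eps>0$.
\begin{enumerate}
\item[(i)] If $\zeta<\infty$, every sequence $o(N^{-\zeta/(1+2\zeta)})$ is a lower bound for both parameters.
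\item[(ii)] $N^{-\kappa_p^+/\max(2,\alpha)-\eps}$ is a lower bound for the spectral measure. If $\kappa_p<0$, so is a positive constant.
\item[(iii)] $N^{-\kappa_{p'}^+/2-\eps}$ is a lower bound for the tail index with $p'=\infty$. One may take $p'=2$ if $p\le2$, $p'=4/3$ if $\K$ is a Banach space of index $1$, and $p'=1$ if $\K$ is a Banach space without finite cotype.
\end{enumerate}
\end{theorem}

We say that $\rho$ is the {\em optimal exponent} if, for each $\eps>0$, $N^{-\rho-\eps}$ is a lower bound and some estimator has error $O_P(N^{-\rho+\eps})$ over the laws of $\cP$ with index close to $\alpha$. Since $\kappa_p$ is continuous in $\alpha$ and $p$, Theorems \ref{upper} and \ref{lower} give the following.

\begin{corollary}\label{cor1}
Let $\K$ have index $p$, and consider scheme (P) or (F). The optimal exponent for the spectral measure is given by (\ref{main}). The optimal exponent for the tail index is $\min(\zeta/(1+2\zeta),\kappa_p^+/2)$ if $\alpha\le p$, if $p\in\{2,\infty\}$, or if $\K$ is a Banach space without finite cotype.
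\end{corollary}

\begin{remark}
Under (P), this characterises the index of a Banach space statistically. It is the largest $\alpha$ for which Lipschitz functionals of $\sigma$ can be estimated uniformly consistently for every $r\in(0,1)$.
\end{remark}

\section{The estimation of the tail index beyond the type}\label{s5}

The estimators above use the elements whose norm exceeds that of the noise. But the norm of the noise is concentrated, and a much smaller element may move it by more than its fluctuations. This needs some convexity.

\begin{definition}
A Banach space $E$ has property $(C_q)$, $2\le q<\infty$, if $E\oplus E$ has an equivalent norm such that, for some $c>0$ and all $w\in E\oplus E$, $x\in E$,
\begin{equation}\label{Cq}
\max\big\{\|w+y\|^q:\ y=(\pm x,0),\,(0,\pm x)\big\}\ge\|w\|^q+c\|x\|^q .
\end{equation}
\end{definition}

\begin{lemma}\label{lat}
A $q$-concave Banach lattice, $2\le q<\infty$, has $(C_q)$. In particular $L^1$ has $(C_2)$. Banach lattices of finite cotype and superreflexive spaces have $(C_q)$ for some $q$.
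\end{lemma}

\begin{proof}
For $w\in\mathbb C$ and $x\in\R$ we have
\[\frac14\sum_{j=0}^3|w+i^jx|\ge(|w|^2+cx^2)^{1/2}\ge(|w|^q+c^{q/2}|x|^q)^{1/q}.\]
Indeed, on $|w|^2+x^2=1$ the left side exceeds $|w|$ when $x\ne0$, and it equals $|w|+x^2/(4|w|)+O(|x|^3)$ near $x=0$. The inequality passes to Banach lattices by \cite[Theorem 1.d.1]{LTz}. By \cite[Proposition 1.d.8]{LTz} a $q$-concave lattice can be renormed so that $\|(|a|^q+|b|^q)^{1/q}\|^q\ge\|a\|^q+\|b\|^q$. Then the norm $\|(w_1^2+w_2^2)^{1/2}\|$ satisfies (\ref{Cq}).

A lattice of finite cotype is $q$-concave for some finite $q$ \cite[Section 1.f]{LTz}. A superreflexive space can be renormed so that $\frac12(\|w+x\|^q+\|w-x\|^q)\ge\|w\|^q+c\|x\|^q$ for some $q$ \cite{Pi}, and we take the $\ell^q$-sum of two copies.
\end{proof}

\begin{theorem}\label{beyond}
Let $\K=E$ be a separable Banach space of Rademacher type $p\in[1,2]$ with property $(C_q)$, and put
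\[\frac1{p_*}=\frac1p-\frac1q\Big(\frac1p-\frac12\Big).\]
In scheme (P) with $\zeta=\infty$, for each $\eps>0$ there is an estimator $\check\alpha_N$ such that
\[\check\alpha_N-\alpha=O_P\big(N^{-\kappa_{p_*}/2+\eps}\big).\]
\end{theorem}

We have $p_*>p$ whenever $p<2$, and $p_*=4/3$ for $p=1$, $q=2$. Lemma \ref{lat} and Theorem \ref{lower}(iii) therefore give the next result.

\begin{corollary}
Consider scheme (P) with $\zeta=\infty$.
\begin{enumerate}
\item[(i)] In an infinite-dimensional separable $L^1$-space the optimal exponent for the tail index is
\[\tfrac12\big(1-(1-r)\max(1,3\alpha/4)\big)^+ .\]
\item[(ii)] Let $E$ be a separable Banach lattice of index $p<2$, and let $\alpha>p$ and $\kappa_p\ge0$. An exponent larger than $\kappa_p/2$ is attainable for the tail index if and only if $E$ has finite cotype.
\end{enumerate}
\end{corollary}

\begin{remark}
In this setting take $\alpha=5/4$ and $r<1/5$. The largest element has norm of order $N^{4/5}=o(m)$, while in $L^1$ or $C[0,1]$ a centred group sum may have norm of order $m$. In $L^1$ the spectral measure has no uniformly consistent estimator, but $\alpha$ is estimated at the rate $n^{-1/2+\eps}$. In $C[0,1]$ no polynomial rate for $\alpha$ is possible.
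\end{remark}

\begin{remark}
We have not determined the optimal exponent for the tail index in $L^p$ when $1<p<2$ and $\alpha>p$. Nor have we proved Theorem \ref{beyond} for finite $\zeta$ or fixed group sizes. The constants grow as $\eps\to0$, so the estimators serve to identify rates and are not tuned for practice.
\end{remark}

\section{Proofs}\label{s6}

{\it Preliminary remarks}

\medskip
Throughout, $N$ is large. The constants $c,C$ may depend on all fixed parameters, including $\delta$, but not on $N$, $\mu$ or $f$. In $N^{O(\delta)}$ the implied constant depends only on $\alpha_\pm$. An event is {\em negligible} if its probability is $O(N^{-3})$.

Let $\nu$ be the measure with $\nu\{x/\|x\|\in B,\|x\|>u\}=c_\mu\sigma(B)u^{-\alpha}$ for all $u>0$. Let $[g]$ be the least constant such that
\[|g(x)|\le[g],\qquad|g(x)-g(y)|\le[g]\,d(x,y)/\max(1,\|x\|,\|y\|).\]
By (\ref{metric}), $[g(\cdot+w)]\le2[g]$ for $\|w\|\le1$. Also $d(x/\|x\|,y/\|y\|)\le2d(x,y)/\|x\|$, so $[g_{f,0}]\le C$.

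If $g$ vanishes on the ball of radius $1/2$ and $u\ge2$, then
\begin{equation}\label{bias}
\big|u^\alpha\mu(g(\cdot/u))-\nu(g)\big|\le C[g]u^{-\alpha\zeta}.
\end{equation}
To see this, write $g(R\theta/u)=\int_{u/2}^\infty\mathbf 1\{R>x\}\,\partial_xg(x\theta/u)\,dx$ for $\theta\in S$. The derivative is at most $[g]/x$ in modulus. Now apply Fubini's theorem and (\ref{class}).

\proofof{Theorem \ref{upper}}
The errors are bounded, so we may assume $\kappa_p>\eps$. Put
\[b=\max(m^{1/\alpha},m^{1/p}),\quad s_0=m^{1/\alpha}N^{\delta/2},\quad\ell_0=bN^\delta,\quad t=N^{-\alpha_-\delta/2}.\]
Then $b\asymp N^{(1-\kappa_p)/\alpha}$ and $t^K\le N^{-3}$. The mean number of terms of a group with norm above $s_0$ is at most $Ct$, so it is negligible that there are $K$ of them.

\step{Step 1: the levels.}
Let $Y_i^0$ be the sum of the terms of group $i$ with norm at most $s_0$. Put $Y_i=Y_i^0$ under (T1) and $Y_i=Y_i^0-Y_1^0$ under (T2). If $p=\infty$, then $\|Y_i\|\le Cs_0$. Otherwise let $V$ be the sum of the $p$-th powers of the norms of these terms. Its summands are at most $s_0^p$, and $\E V\le C(m+s_0^p)\log N$. We have $\E\|Y_i\|^k\le C_k\E V^{k/p}$, directly under (T1), and by symmetrisation and Kahane's inequality \cite{LT} under (T2). Rosenthal's inequality gives
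\[\E\|Y_i\|^k\le C_k(bN^{\delta/2}\log N)^k\quad\text{for all }k,\]
and hence $\PP\{\|Y_i\|>\ell_0\}\le CN^{-4}$. So, with probability tending to one, the first group has no term above $s_0$ and, conditionally on this group,
\begin{equation}\label{small}
\PP\{\|Y_i\|>\ell_0\}\le N^{-3},\qquad i\ge2 .
\end{equation}

Let $\xi^*$ be the largest term of the groups $2\le i\le n/2$. The ratio $\|\xi^*\|/N^{1/\alpha}$ and its inverse are $O_P(1)$. For fixed $\eta>0$, the mean number of groups with one term above $\eta N^{1/\alpha}$ and another above $s_0$ is $O(t)$. Thus
\[\|\xi^*\|-\ell_0\le U\le K\|\xi^*\|+\ell_0\]
with probability tending to one. For small $\delta$ we may therefore condition on the first half of the groups and assume (\ref{small}) together with
\[U\asymp N^{1/\alpha},\qquad\ell\asymp bN^{2\delta},\qquad2u_0\le U,\qquad j_0\le C .\]
The number of packets is then of order $n$. Let $Q$ and $G$ be the laws of $X_i$ and $\tilde X_i$ for $i>n/2$. Then $\tv{Q-G}\le Ct$.

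\step{Step 2: one packet.}
Put $\Pi_ug(x)=\int g(x+w/u)\,G^K(dw)$. We claim that if $u_0\le u\le U$ and $g$ vanishes on the unit ball, then
\begin{gather}
\big|u^\alpha m^{-1}\E\Phi_u(g)-\nu(\Pi_ug)\big|\le C[g](u^{-\alpha\zeta}+N^{-2}),\label{mean}\\
\E\Phi_u(g)^2\le C\|g\|_\infty^2\,mu^{-\alpha}.\label{second}
\end{gather}
Let $s=u/(2K^2)$, and let $\lambda$ be the restriction of $m\mu$ to $\{\|x\|>s\}$. Then $c/n\le|\lambda|\asymp mu^{-\alpha}\le Ct$. Outside a negligible event, a group with no term above $s$ has $\|X_i\|\le\ell_0+(K-1)s\le Ks$. If this bound holds for all $K$ groups, then $\Phi_u(g)=0$. This proves (\ref{second}).

Let $H$ be the law of $X_i$ given that its group has no term above $s$. Then $\tv{H-G}\le Ct$, and $H^jG^{K-j}\{\|x\|>u\}=O(N^{-3})$ for $0\le j\le K$. Put $Q^*=H\exp(\lambda-|\lambda|\delta_{\mathbf 0})$. In scheme (P) we have $Q=Q^*$.

In scheme (F) a group consists of a binomial number $k$ of terms above $s$ and of $m-k$ terms below $s$. Add $k$ further independent terms below $s$. This moves the sum by a mean distance of at most
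\[C|\lambda|\int_0^s\min(1,x^{-\alpha})\,dx\le C|\lambda|u^{1-\alpha\zeta},\]
because $\zeta\le1$ and $\alpha_+\zeta<1$. Next replace $k$ by a Poisson variable with the same mean. This costs at most $2|\lambda|^2/m$ in variation and produces $Q^*$. All translates of $g(\cdot/u)$ are $[g]/u$-Lipschitz. So replacing $Q$ by $Q^*$, with $G$ unchanged, alters $\E\Phi_u(g)$ by at most $C[g]|\lambda|u^{-\alpha\zeta}$.

In both schemes Proposition \ref{pad} now gives
\[\E\Phi_u(g)=(G^K\lambda)(g(\cdot/u))+O\big([g](|\lambda|u^{-\alpha\zeta}+N^{-3})\big).\]
The function $\Pi_ug$ vanishes on the ball of radius $1/2$, so the main term equals $m\mu((\Pi_ug)(\cdot/u))$. Then (\ref{bias}) gives (\ref{mean}).

\step{Step 3: the tail index.}
All test functions used in the estimators vanish on the unit ball and have $[g]\le C$. They are independent of the observations entering $\Phi_u$, so Step 2 applies conditionally on the $W_j$. Put
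\[e_N=u_0^{-\alpha\zeta}+(u_0^\alpha/N)^{1/2}\le CN^{-\zeta/(1+2\zeta)}+N^{-\kappa_p/2+O(\delta)} .\]
The operators $\Pi_{u_0}$ and $\Pi_{2u_0}$ commute. Hence $u_0^\alpha A_1/m$ and $(2u_0)^\alpha A_2/m$ both equal
\[\nu(\Pi_{u_0}\Pi_{2u_0}g_{1,0})+O_P(e_N).\]
The first term is at least $\nu\{\|x\|>4\}\ge c$. Therefore $\hat\alpha_N-\alpha=O_P(e_N)$.

\step{Step 4: the spectral measure.}
Put $B_j=u_j^\alpha m^{-1}\overline{\Phi_{u_j}(g_{f,j})}$ and $\beta_j=\E\nu(g_{f,j})$. For $j\ge1$, both $\|g_{f,j}\|_\infty$ and $|\beta_j|$ are at most $C\ell/u_{j-1}\le CN^{-2\delta}$. By (\ref{mean}),
\[\E B_j=\beta_j-\beta_{j+1}+O(e_N).\]
By (\ref{second}) the standard deviation of $B_0$ is $O(e_N)$. For $j\ge1$, that of $B_j$ is at most
\[CN^\delta\frac{\ell}{u_j}\Big(\frac{u_j^\alpha}N\Big)^{1/2}\le CN^\delta\Big[\Big(\frac{\ell^\alpha}N\Big)^{1/2}+\frac\ell U\Big]\le N^{-\kappa_p/\max(2,\alpha)+O(\delta)}=:e_N',\]
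since a power of $u\in[\ell,U]$ is largest at an endpoint. Also $|\beta_{j_0+1}|\le CN^\delta\ell/U\le Ce_N'$. The means telescope, and
\[\sum_{j=0}^{j_0}B_j=\nu(g_{f,0})+O_P(e_N+e_N').\]
Finally $u_0^\alpha\Sigma(f)/m=\sum(u_j/u_0)^{\hat\alpha_N-\alpha}B_j$. The factor is $1$ for $j=0$. For $j\ge1$ it is $1+O_P(e_N\log N)$, while $B_j=O_P(N^{-c})$. So the last display also holds for $u_0^\alpha\Sigma(f)/m$. Since $\nu(g_{f,0})=\sigma(f)\nu(g_{1,0})$ and $\nu(g_{1,0})\ge c$, the theorem follows. \qed

\bigskip
The lower bounds use part of each group to hide a change of the law.

\begin{lemma}\label{mask}
Let $\mu_0,\mu',\mu_1,\omega_1,\dots,\omega_D$ be probabilities such that $\mu_0,\mu'\ge w\sum\omega_i$, where $mw\ge\log^2N$. Put $l=[mw/4]$ and $\Gamma=(\omega_1\cdots\omega_D)^l$. If
\[N\tv{\Gamma(\mu_0-\mu')}\to0\quad\text{and}\quad N\chi^2(\mu_1|\mu')\to0,\]
then in both schemes the variation distance between the laws of $(Z_1,\dots,Z_n)$ under $\mu_0$ and $\mu_1$ tends to $0$.
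\end{lemma}

\begin{proof}
The $\chi^2$-divergence dominates the squared Hellinger distance. So the distance between the complete samples under $\mu'$ and $\mu_1$ tends to $0$.

It is negligible that a group has size $M\le m/2+1$. For larger $M$ write $\mu_0^M-\mu'^M=\sum_{i=1}^M\mu_0^{i-1}\mu'^{M-i}(\mu_0-\mu')$. Each of the $M-1$ probability factors is a mixture which selects each $\omega_j$ with probability $w$. By Chernoff's bound, every $\omega_j$ is selected at least $l$ times outside an event of probability $De^{-cmw}=O(N^{-3})$. Hence $\tv{\mu_0^M-\mu'^M}\le M(\tv{\Gamma(\mu_0-\mu')}+CN^{-3})$. Average over $M$ and sum over the groups.
\end{proof}

\proofof{Theorem \ref{lower}}
Fix a small $\delta$ and an even integer $k\ge3/\delta$. Let $e_0,\dots,e_D$ be the images of the basis vectors under $\iota$. We use two choices in Lemma \ref{mask}.
\begin{itemize}
\item[(a)] $D=1$, $b=m^{1/\alpha}N^{-\delta}$, $\omega_1$ is uniform on $[b,2b]e_1$, and $w\asymp b^{-\alpha}$.
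\item[(b)] Here $p\le2$. Take $D=1$ if $p=2$ and $D=[mN^{-\delta}]$ if $p<2$. Let $b=(m/D)^{1/2}$, let $\omega_i$ be uniform on $[0,1/C_0]e_i$, and let $w=1/(4D)$.
\end{itemize}
Put $s=D^{1/p}bN^{-\delta}$. Thus $s=m^{1/\alpha}N^{-2\delta}$ in (a), and $s\ge cm^{1/p}N^{-2\delta}$ in (b).

If $p\le2$, the coordinates $1,\dots,D$ of $\Gamma$ are independent, with a density $\varphi$ satisfying
\begin{equation}\label{smooth}
\|\varphi^{(k)}\|_{L^1}\le Cb^{-k}.
\end{equation}
Indeed, split the $l$ uniform summands into $k+1$ nearly equal blocks. Each block has a unimodal density bounded by $C/b$, whose total variation is therefore at most $2C/b$. If $p=\infty$, then $\Gamma$ in (a) is unchanged by the addition of $xe_1$, $0\le x\le b$.

\step{Part (ii).}
Use (a) if $\alpha\le p$ and (b) otherwise, so that $Ns^{-\alpha}\le CN^{\kappa_p+2\alpha\delta}$. Let $0<a,h\le1/2$. Let $R$ satisfy $\PP\{R>x\}=\min(1,(2C_0x)^{-\alpha})$, and independently put
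\[\theta=\iota\big(1,\ hk^{-1}D^{-1/p}v_1,\dots,hk^{-1}D^{-1/p}v_D\big),\qquad1\le\|\theta\|\le2C_0 .\]
The $v_i$ are independent binomial $(k,1/2)$ variables, conditioned either all to be even or all to be odd. Let $\pi_0,\pi_1$ be the two resulting laws of $R\theta$, and let $\pi_0',\pi_1'$ be their parts coming from $R\le s/h$. Let $\omega$ be the average of the uniform laws on $[0,1/C_0]e_i$, $1\le i\le D$. Define
\begin{gather*}
\mu_0=\tfrac14\big(\pi_0+\pi_1+\cL(Re_1)+\omega\big),\\
\mu'=\mu_0+\tfrac a4(\pi_1'-\pi_0'),\qquad\mu_1=\mu_0+\tfrac a4(\pi_1-\pi_0).
\end{gather*}
The laws $\mu_0,\mu_1$ satisfy (\ref{class}) with zero right side. The domination required in Lemma \ref{mask} holds, and $\chi^2(\mu_1|\mu')\le a^2(h/s)^\alpha$.

Fix $R\le s/h$. The coordinates $1,\dots,D$ of $R\theta$ are $yv_i$ with $y\le bN^{-\delta}$. For $p\le2$ the two laws of $yv_i$ differ by $2^{1-k}(\delta_0-\delta_y)^k$. After convolution with $\varphi$ they differ by at most $CN^{-k\delta}$, by (\ref{smooth}). Hence $\tv{\Gamma(\mu_0-\mu')}\le CDN^{-3}$. For $p=\infty$ this norm is $0$. Thus Lemma \ref{mask} applies whenever $Na^2(h/s)^\alpha\to0$.

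Let $S_0,S_1$ be the sets of directions of $\theta$ in the even and the odd case. If $\iota(1,z)$ and $\iota(1,z')$ belong to different cases, then $\|z-z'\|_p\ge h/k$. Let $\beta,\beta'$ be their inverse norms. The distance between their directions is at least
\[\max\big(|\beta-\beta'|,\ \|\beta z-\beta'z'\|_p\big)\ge\tfrac12\beta\|z-z'\|_p\ge\eta:=h/(4C_0k).\]
The direction of $e_1$ is also at distance at least $\eta$ from $S_1$. In passing from $\mu_0$ to $\mu_1$, the tail weight of $S_1$ is multiplied by $1+a$ and the remaining weight decreases. Both weights are of order one. So $f=(\eta-d(\cdot,S_1))^+$ satisfies
\begin{equation}\label{sep}
\sigma_1(f)-\sigma_0(f)\ge cah .
\end{equation}
Put $\Xi=N^\delta\max(1,Ns^{-\alpha})$. Take $(a,h)=(\Xi^{-1/2},1/2)$ if $\alpha\le2$, and $(a,h)=(1/2,\Xi^{-1/\alpha})$ if $\alpha>2$. If $\kappa_p<0$ and $\delta$ is small, we may take $a=h=1/2$. This proves (ii).

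\step{Part (iii).}
We use laws $\frac12\omega+\frac12\cL(RV)$, where $\omega$ is carried by the unit ball, $c\le\|V\|\le1$, and $R$ is independent of $V$. Only the density of $R$ will vary. Let $s\le N^C$ be a level tending to infinity, and put $a=N^{-\delta}\max(1,Ns^{-\alpha})^{-1/2}$. Let
\[\varrho_\alpha(x)=\tfrac12\mathbf 1_{[0,1]}(x)+\tfrac12\alpha x^{-\alpha-1}\mathbf 1_{(1,\infty)}(x),\qquad\Delta=\varrho_{\alpha+a}-\varrho_\alpha .\]
Then $|\Delta(x)|\le Ca(1+\log x)\varrho_\alpha(x)$ for $x>1$. Put $d_j=\int_1^sx^j\Delta(x)\,dx$ for $0\le j<k$. Let $I_1$ be the set of these $j$ with $1\le j\le\alpha$, and $I_2$ the set of the others. We have
\[|d_j|\le Ca\log^2N\quad(j\in I_1),\qquad|d_j|\le Ca\,s^{j-\alpha}\log^2N\quad(j\in I_2),\]
where for $j=0$ we used $\int\Delta=0$. Choose bounded functions $\phi_j$ supported in $[1/2,1]$ with $\int x^i\phi_j(x)\,dx=\mathbf 1\{i=j\}$ for $0\le i,j<k$. Let $\mu_0,\mu_1,\mu'$ correspond to the densities $\varrho_\alpha$ and
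\[\varrho^{(1)}=\varrho_{\alpha+a}-\sum_{I_1}d_j\phi_j,\qquad
\varrho'=\varrho_\alpha+\Delta\mathbf 1_{[1,s]}-\sum_{I_1}d_j\phi_j-\sum_{I_2}d_js^{-j-1}\phi_j(\cdot/s).\]
These are probability densities, and $\varrho'\ge\varrho_\alpha/2$. The laws $\mu_0,\mu_1$ satisfy (\ref{class}) with zero right side, with indices $\alpha$ and $\alpha+a$. The difference $\varrho^{(1)}-\varrho'$ is supported in $[s/2,\infty)$ and is bounded by $Ca(\log^2N+\log x)\varrho_\alpha$. Hence
\[N\chi^2(\mu_1|\mu')\le CNa^2s^{-\alpha}\log^4N\to0 .\]
The difference $\varrho'-\varrho_\alpha$ is supported in $[0,s]$ and annihilates the polynomials of degree less than $k$. By Lemma \ref{mask}, $a$ is a lower bound as soon as the following holds.
\begin{itemize}
\item[$(*)$] Uniformly in $x\in[0,s]$, $\Gamma\cL(xV)$ is within $O(N^{-3})$ in variation of a polynomial in $x$ of degree less than $k$, whose coefficients are signed measures.
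\end{itemize}

{\it The cases $p'=\infty$ and $p'=2$.} Take $V=e_1/C_0$ and $\omega$ uniform on $[0,1]V$. With choice (a), $(*)$ holds for $s=m^{1/\alpha}N^{-2\delta}$, by (\ref{smooth}) and Taylor's formula, or by invariance if $p=\infty$. This settles $p'=\infty$, and every $p'\ge\alpha$. For $p'<\alpha$ it suffices to reach $s\ge cm^{1/p'}N^{-2\delta}$. For $p'=2$ this is done in the same way by choice (b) with $D=1$.

{\it The case $p'=4/3$.} Let $D=[mN^{-\delta}]$, and choose vectors with $\frac12\|z\|_1\le\|\sum z_ie_i\|\le\|z\|_1$. Let $g_i$ be independent standard normal variables. Take $V=D^{-1}\sum g_ie_i$ conditioned on $\frac12\le D^{-1}\sum|g_i|\le1$. Let $\omega_i$ be the law of $g_ie_i/\log N$ conditioned on $|g_i|\le\log N$. Let $\omega$ be their average, and $w=1/(2D)$.

Removing the conditionings costs $O(N^{-3})$. It turns $\Gamma\cL(xV)$ into the normal law $\gamma_\tau$ on $\R^D$ with covariance $\tau I$, where $\tau=l/\log^2N+x^2/D^2\ge1$. Now
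\[\tv{\partial_\tau\gamma_\tau}=\frac{\E|\sum g_i^2-D|}{2\tau}\le\frac{\sqrt D}\tau,\]
and the semigroup property gives $\tv{\partial_\tau^j\gamma_\tau}\le(j\sqrt D/\tau)^j$. So Taylor's formula in $x^2$ has a remainder of at most $C(s^2D^{-3/2})^{k/2}$. This proves $(*)$ for $s=D^{3/4}N^{-\delta}$.

{\it The case $p'=1$.} For any $D'$ we can choose vectors $e_1,\dots,e_{D'}$ with $\frac12\|z\|_\infty\le\|\sum z_ie_i\|\le\|z\|_\infty$. Let $V$ be uniform on these vectors and $\omega$ uniform on the cube $[0,1]^{D'}$. Apply Lemma \ref{mask} with the single component $\omega$ and $w=1/2$, and put $s=l/4$.

The coordinates $y_i$ of $\Gamma$ are independent, with the density $\varphi$ of a sum of $l$ uniform variables. Put $\psi_x(y)=\mathbf 1_{[1,l-1]}(y)\varphi(y-x)/\varphi(y)$. For $x\le s$ this function is bounded by a constant depending only on $l$, and its mean under $\varphi$ lies in $[1-e^{-cl},1]$. The probability $\Gamma\cL(xV)$ dominates the measure with density $D'^{-1}\sum\psi_x(y_i)$ with respect to $\Gamma$. By Chebyshev's inequality, $\tv{\Gamma\cL(xV)-\Gamma}\le N^{-3}$ for all $x\le s$ once $D'=D'(N)$ is large enough. This is $(*)$.

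\step{Part (i).}
We follow \cite{HW}. Put $s=N^{1/(\alpha(1+2\zeta))}$ and let $a=o(s^{-\alpha\zeta})$, so that $Na^2s^{-\alpha}\to0$.

For the spectral measure use the notation of (ii) with $D=1$ and $h=1/2$, and compare $\mu_0$ with $\mu_0+\mu_1-\mu'$. The tail of the latter law at level $u$ differs from that of $\mu_1$ by at most $au^{-\alpha}\mathbf 1\{u\le Cs\}$. So it belongs to $\cP$ and has spectral measure $\sigma_1$, and (\ref{sep}) applies.

For the tail index use $\mu_0$ from (iii) with $V=e_1/C_0$, and change $\PP\{R>x\}$ to $\frac12s^ax^{-\alpha-a}$ for $x>s$. The new law belongs to $\cP$, because $s^a\to1$ and
\[(s/x)^a-1\le Ca(s/x)^{\alpha\zeta}=o(x^{-\alpha\zeta}),\qquad1\le x\le s .\]
In both comparisons the $\chi^2$-divergence is at most $Ca^2s^{-\alpha}$, so even the complete samples are asymptotically indistinguishable. \qed

\bigskip
For the last theorem we need a moment inequality. We write $\|\cdot\|_{(K)}$ for the $L^K$-norm of a real random variable.

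\begin{lemma}\label{conc}
Let $W$ be a compound Poisson element of a separable Banach space, with finite L\'evy measure $L$ of bounded support. Let $h$ be Lipschitz, $K\ge2$ and $\Delta(x)=\|h(W+x)-h(W)\|_{(K)}$. Then
\[\|h(W)-\E h(W)\|_{(K)}\le C_K\Big[\Big(\int\Delta^2dL\Big)^{1/2}+\Big(\int\Delta^KdL\Big)^{1/K}\Big].\]
\end{lemma}

\begin{proof}
Regard $W$ as the value at time $1$ of a compound Poisson process $(W_t)$ with semigroup $(P_t)$. By It\^o's formula, $h(W)-\E h(W)$ is the compensated Poisson integral of
\[\eta_t(x)=P_{1-t}h(W_{t-}+x)-P_{1-t}h(W_{t-}).\]
Kunita's inequality \cite[Theorem 4.4.23]{Ap} bounds its $K$-th absolute moment by $C_K[\E(\iint\eta^2\,dL\,dt)^{K/2}+\E\iint|\eta|^K\,dL\,dt]$. Jensen's inequality gives $\|\eta_t(x)\|_{(K)}\le\Delta(x)$, and Minkowski's inequality concludes.
\end{proof}

\proofof{Theorem \ref{beyond}}
We may assume $\kappa_{p_*}>\eps$. We work in $E\oplus E$ with the norm of (\ref{Cq}). Fix a small $\delta$ and integers $K\ge3/\delta$ and $I\ge3+2/(\alpha_-\delta)$. Put $\Lambda_0=2^{I+4}$ and $\Lambda=4K\Lambda_0$.

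Let $Q_1$ be the law of $X=(Z_1-Z_2,Z_3-Z_4)$ and $Q_2$ the law of $2X$. The data supply a number of order $n$ of independent copies of each. These laws are symmetric compound Poisson. Outside a fixed ball their L\'evy measures $L_1,L_2$ are homogeneous of order $-\alpha$, and there
\begin{equation}\label{ratio}
L_2=2^\alpha L_1 .
\end{equation}
A {\em frame} is a sum of independent terms
\[F=\sum_{k=1}^K(X_k+X_k')+\Lambda X_0+\Lambda X_0',\qquad X_k\sim Q_1,\quad X_k'\sim Q_2 .\]
Its L\'evy measure $L$ has mass at most $Cm$. Outside a fixed ball it is homogeneous and comparable to $L_1$. Put
\[s=\max\big(m^{1/2},(mN^\delta)^{1/\alpha}\big),\qquad v_i=m^{1/2}N^{i\delta},\quad3\le i\le I .\]

\step{Step 1: resolved levels.}
We consider sets $\cB$ with symmetric convex complement such that
\[\{\|x\|>s\}\subset\cB\subset\{\|x\|>m^{1/2}\},\qquad L(\cB)\le CN^{-\delta}.\]
Let $W$ be the sum of the jumps of $F$ outside $\cB$, and $T=\E\|W\|$. The function $y\mapsto\E\|W+y\|$ is convex and even. By the type inequality,
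\begin{equation}\label{T}
T\le C\Big(\int_{\|x\|\le s}\|x\|^pdL\Big)^{1/p}\le C(m^{1/p}+s)\log N .
\end{equation}
Call the level $v=v_i$ {\em resolved} if there are such a set $\cB$ and a norm $|\cdot|\le\|\cdot\|/v$ with the following properties.
\begin{itemize}
\item[(R1)] $|x|\le CN^{-\delta}$ for $x\notin\cB$.
\item[(R2)] If $|y|\le1$, then $\E\|W+y\|\le T+v$ and
\[\big\|\,\|W+y\|-\E\|W+y\|\,\big\|_{(K)}\le CvN^{-\delta}.\]
\item[(R3)] If $|y|\ge2^{I-i+4}$, then $\PP\{\|W+y\|\le T+4v\}\le CN^{-3}$.
\end{itemize}
The set and the norm depend on $\mu$ and are used only in the analysis. Put $\tau=L\{|x|>1\}$. By homogeneity,
\begin{equation}\label{hom}
L\{|x|>z\}=\tau z^{-\alpha},\qquad z\ge C/v .
\end{equation}

{\it Every level $v\ge sN^{2\delta}$ is resolved.} Take $\cB=\{\|x\|>s\}$ and the norm with unit ball $\{y:\E\|W+y\|\le T+v\}$. Then (R1) is clear. Lemma \ref{conc} with $\Delta(x)\le\|x\|$ gives (R2), because $\int_{\|x\|\le s}\|x\|^2dL\le Cs^2\log N$.

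For (R3) let $|y|\ge16$ and $y_0=y/|y|$, so that $\E\|W+y_0\|=T+v$. By (R2), outside a negligible event, $\big|\|W\|-T\big|\le v/4$ and $\|W+y_0\|\ge T+3v/4$. Convexity then gives
\begin{equation}\label{extrap}
\|W+y\|\ge\|W\|+|y|\big(\|W+y_0\|-\|W\|\big)>T+4v .
\end{equation}
This covers $v_I$ in all cases, and all the levels if $\alpha\ge2$.

{\it If $\alpha<2$, $i\ge4$, and $v=v_i$ is resolved with $\tau\le N^{-5\delta}$, then $v'=v_{i-1}$ is resolved.} Put $a=N^{-2\delta}$ and $\cB'=\cB\cup\{|x|>a\}$. This set is admissible, since $av>m^{1/2}$ and $\tau a^{-\alpha}\le N^{-\delta}$. The corresponding sum $W'$ is distributed as $W$ conditioned on an event of probability at least $1/2$. Hence, with $T'=\E\|W'\|$,
\begin{equation}\label{inherit}
|T'-T|\le CvN^{-\delta},\qquad\big\|\,\|W'+y\|-T\,\big\|_{(K)}\le Cv\quad\text{for }|y|\le1 .
\end{equation}
Let $|\cdot|'$ be the norm with unit ball
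\[\{y:\ |y|\le1/2,\ \E\|W'+y\|\le T'+v'\}.\]
Then $|\cdot|'\le\|\cdot\|/v'$. By (\ref{inherit}) and convexity, $\E\|W'+y\|-T'\le Cv|y|$ for $|y|\le1$. Thus $|\cdot|'\le CN^\delta|\cdot|$, which gives (R1).

Let $|y|\le1/2$, $0<|x|\le a$ and $x_0=x/(2|x|)$. Convexity along the line spanned by $x$ gives
\[\big|\|W'+y+x\|-\|W'+y\|\big|\le2|x|\max_\pm\big|\|W'+y\pm x_0\|-\|W'+y\|\big| .\]
By (\ref{inherit}) we may apply Lemma \ref{conc} with $\Delta(x)\le Cv|x|$. By (\ref{hom}),
\[\int_{|x|\le a}|x|^2dL\le Cm/v^2+C\tau a^{2-\alpha}\log N\le Ca^2,\]
and so $\int_{|x|\le a}|x|^KdL\le Ca^K$. The resulting bound is $Cva=Cv'N^{-\delta}$, which is (R2).

For (R3) let $|y|'\ge2^{I-i+5}$ and $y_0=y/|y|'$. If $|y_0|=1/2$, then $|y|\ge2^{I-i+4}$, and we use (R3) at the level $v$ together with $T'+4v'\le T+4v$. Otherwise $\E\|W'+y_0\|=T'+v'$, and we argue as in (\ref{extrap}).

\step{Step 2: a level with many visible jumps.}
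The induction has at most $I$ steps, so the constants stay bounded. It produces an index $i_*$ such that all $v_i$ with $i\ge i_*$ are resolved, and either $\tau>N^{-5\delta}$ at $i_*$, or $i_*=3$.

Consider the second case, with $v=v_3$. Suppose that $|(x,0)|\le1$ and $|(0,x)|\le1$. By (R2), with positive probability the five norms in (\ref{Cq}), with $w=W$, all lie within $2v$ of $T$. Thus $\|x\|^q\le Cv(T+v)^{q-1}$, and (\ref{T}) gives
\[\|x\|\le R:=\max(m^{1/\alpha},m^{1/p_*})N^{O(\delta)} .\]
So every $x$ with $\|x\|>R$ has $|(x,0)|>1$ or $|(0,x)|>1$, and $\tau\ge cmR^{-\alpha}$. In both cases, at the level $i_*$,
\begin{equation}\label{many}
n\tau\ge N^{\kappa_{p_*}-O(\delta)} .
\end{equation}

\step{Step 3: an estimating equation at each level.}
Let $\hat T$ be the norm of a preliminary frame. With probability tending to one, $|\hat T-T|\le v$ at all the levels $v_i$, $i\ge i_*$. We condition on such a value of $\hat T$.

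The following procedure is run at each level $v$ and uses only the data. A frame is {\em high} if $\|F\|>\hat T+3v$. To {\em test} a part of a frame, complete it to a frame $2K-1$ times with new independent terms. The test {\em fires} if at least $K$ of these frames are high. For $e=1,2$, take $K$ candidates $X\sim Q_e$ and test each part $\Lambda X$. Retain the first candidate whose test does not fire, or the last one if all fire. Let $G_e$ be its law.

For $j=1,\dots,K$, form from new data an element with law $Q_e^jG_e^{K-j}G_{3-e}^K$. Test it in the role of the part $\sum_{k=1}^K(X_k+X_k')$. Let $\Psi_e$ be the sum of the $c_j$ over those $j$ for which the test fires. The pair $(\Psi_1,\Psi_2)$ is bounded and uses a bounded number of observations.

Now let $v=v_i$ with $i\ge i_*$. For a frame or a part, let $J$ be the sum of its jumps lying in $\cB$. In a frame, $W$ and $J$ are independent. So by (R2) and (R3), outside a negligible event, the frame is high if $|J|\ge\Lambda_0$ and is not high if $|J|\le1$. It is also negligible that $K$ of the completions in a test have a jump in $\cB$. Therefore, outside a negligible event,
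\begin{equation}\label{test}
\text{the test of a part fires if }|J|\ge\Lambda_0\text{, and does not fire if }|J|\le1 .
\end{equation}
This remains true if the law of the jump configuration of the part is replaced by one that is at most $C$ times larger. It therefore applies to sums involving $G_e$, since the retained element is one of $K$ candidates. It also applies to $H_e$, the law $Q_e$ conditioned to have no jump in $\cB$.

By (\ref{test}) the test of a candidate fires with probability $O(N^{-\delta})$. So $\tv{G_e-H_e}\le CN^{-\delta}$, and it is negligible that all $K$ tests fire. Thus, outside a negligible event, the retained element has fewer than $K$ jumps $x$ with $\Lambda x\in\cB$, and their sum has $|\cdot|$-norm at most $\Lambda_0/\Lambda$. These jumps include all its jumps in $\cB$, and the others satisfy (R1). So its own sum $J$ satisfies
\[|J|\le\Lambda_0/\Lambda+CKN^{-\delta}\le1/(2K).\]

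Let $g(z)$ be the probability that the final test fires on $z$. By the last bound and (\ref{test}), the integral of $g$ with respect to $H_e^jG_e^{K-j}G_{3-e}^K$ is $O(N^{-3})$ for $0\le j\le K$. Apply Proposition \ref{pad} with $\lambda=L_e|_{\cB}$, and convolve with $G_{3-e}^K$. We get
\begin{equation}\label{Psi}
\E\Psi_e=\big(G_1^KG_2^K\,L_e|_{\cB}\big)(g)+O(N^{-3}).
\end{equation}
The noise $G_1^KG_2^K$ is the same for $e=1$ and $e=2$. So (\ref{ratio}) yields
\begin{equation}\label{eq}
\E(\Psi_2-2^\alpha\Psi_1)=O(N^{-3}).
\end{equation}

If $|x|>\Lambda_0$, then $x\in\cB$. Moreover $\int g(x+z)\,G_1^KG_2^K(dz)\ge1/2$ by (R3), since the law of each completed frame is within $O(N^{-\delta})$ of that of $W+x$. Hence (\ref{Psi}) and (\ref{hom}) give
\begin{equation}\label{signal}
\E\Psi_1\ge c\tau-CN^{-3}.
\end{equation}
Conversely, outside a negligible event, a final test fires only if $|J|>1$ and $J$ has fewer than $K$ jumps. One of these then has $|x|>1/K$. By domination and (\ref{hom}),
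\begin{equation}\label{noise}
\pi:=\PP\{(\Psi_1,\Psi_2)\ne(0,0)\}\le C\tau+CN^{-3}.
\end{equation}

\step{Step 4: the choice of the level.}
At each level $v_i$ form $n'\asymp n$ independent copies of $(\Psi_1,\Psi_2)$, and let $n_i$ be the number of nonzero pairs. Define
\[\mathcal I_i=\Big\{\alpha'\in[\alpha_-,\alpha_+]:\ \Big|\sum(\Psi_2-2^{\alpha'}\Psi_1)\Big|\le(1+\sqrt{n_i})\log N\Big\}.\]
Let $\check\alpha_N$ be the smallest point of the last nonempty set among $\mathcal I_I$, $\mathcal I_I\cap\mathcal I_{I-1},\dots,\mathcal I_I\cap\dots\cap\mathcal I_3$, or $\alpha_-$ if $\mathcal I_I$ is empty.

For $i\ge i_*$, (\ref{eq}) shows that the sum at $\alpha'=\alpha$ is $O_P(1+\sqrt{n'\pi})$. This is $O_P(1+\sqrt{n_i})$, because $n_i$ is binomial $(n',\pi)$. So with probability tending to one $\alpha$ lies in all the $\mathcal I_i$, $i\ge i_*$, and then $\check\alpha_N\in\mathcal I_{i_*}$.

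At the level $i_*$, relations (\ref{many}), (\ref{signal}) and (\ref{noise}) give $\sum\Psi_1\ge cn\tau$ and $n_{i_*}\le Cn\tau$ with probability tending to one. The diameter of $\mathcal I_{i_*}$ is then at most
\[C(n\tau)^{-1/2}\log N\le N^{-\kappa_{p_*}/2+O(\delta)} .\]
It remains to take $\delta$ small. \qed

\end{document}
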